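# Reweighting the Past Is Enough: Oracle-Efficient and Adaptive Policy Search in Smoothly Drifting MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandak et al. (2020) proposed to act in a non-stationary Markov decision process by maximizing a reweighting of past trajectories in which some weights are negative. We prove that, with suitable weights, this operation suffices for near-optimal regret. Consider $K$ episodes of an exogenously changing MDP with an arbitrary state space, and a finite policy class $\Pi$ with a known importance-sampling coverage bound $C$. Suppose that the log-likelihood and the mean return of every trajectory are uniformly $\alpha$-Hölder in time. Our algorithm searches $\Pi$ only through an oracle that maximizes a signed reweighting of past trajectories. Without knowing $\alpha$ or the Hölder constant, it has expected dynamic regret
$$\tilde O\Big((C\log|\Pi|)^{\frac{\alpha}{2\alpha+1}}K^{\frac{\alpha+1}{2\alpha+1}}\Big)$$
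against $\Pi$ for every $\alpha>0$. If the MDP is stationary, its regret is $\tilde O(\sqrt{CK\log|\Pi|})$. In the worst case over policy classes, the first bound is optimal up to logarithms. For $\alpha\ge2$, the lower bound holds in two-step MDPs where the performance of every policy in $\Pi$ is exactly affine in time.

## 1 Introduction

Deployed policies face environments that drift, and an agent that fits its recent data is always somewhat behind. Chandak et al. (2020) addressed this lag with an algorithm called Prognosticator. It estimates a policy's past performances by importance sampling, extrapolates them by regression, and optimizes the extrapolation. The resulting objective is a weighted sum over past trajectories, with weights of both signs. No model of the environment is needed.

That work gave no regret guarantee. It also found the method sensitive to the hyper-parameter that controls exploration. This leads to our main question: *can an agent that only maximizes reweighted past data attain the best possible regret under smooth drift, without being told how smooth the drift is?*

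We show that it can, up to logarithmic factors. Our algorithm, Augur, changes the weights in two ways. First, each trajectory receives its own regression weights, which depend on the past times at which it could have been observed. Second, exploration also comes from reweighting. Negative weights on the trajectories already covered steer the maximizer toward policies whose forecasts are incomplete.

**Advantages:** (a) The regret exponent $(\alpha+1)/(2\alpha+1)$ is optimal for every order of smoothness. The published oracle-efficient guarantees that we know give the exponent $2/3$ for differentiable drift. (b) The bound is independent of the number of states, logarithmic in the number of policies, and needs no realizability assumption. (c) The policy class is searched only by maximizing signed importance-sampling objectives. (d) The smoothness need not be known, and there is no window length or exploration rate to tune. (e) The same algorithm has square-root regret when nothing changes.

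**Limitations:** (a) The drift must be exogenous and uniformly smooth in log-likelihood, so the set of possible trajectories cannot change. (b) The coverage bound $C$ must be known and can be exponential in the horizon. Our lower bound shows that the dependence on $C$ cannot be improved in general, apart from logarithms. (c) The oracle is exact, whereas gradient ascent may find only a local maximum. (d) The logarithmic factors are large, and we report no experiments.

## 2 Notation

There are $K\ge2$ episodes, each with $T$ decisions. Episode $k$ takes place in an MDP $\mathcal M_k$ with start density $d^0_k$, transition density $\mathcal P_k$ and mean reward $\mathcal R_k$. For a trajectory $h=(s^0,a^0,\dots,s^{T-1},a^{T-1})$ and a policy $\pi$, let
$$\pi(h)=\prod_{\tau=0}^{T-1}\pi(a^\tau|s^\tau),\qquad \nu_k(h)=d_k^0(s^0)\prod_{\tau=0}^{T-2}\mathcal P_k(s^{\tau+1}|s^\tau,a^\tau).$$
Under $\pi$, the trajectory $H_k$ has density $\pi(h)\nu_k(h)$ with respect to a fixed $\sigma$-finite measure $dh$. The return $G_k$ lies in $[0,1]$, and $g_k(h)$ is its mean given $H_k=h$. The performance of $\pi$ is $J_k(\pi)=\int\pi\,\nu_k\,g_k\,dh$.

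Let $m=\lceil\alpha\rceil-1$. A function $f$ on $[0,1]$ is *$(\alpha,L)$-smooth* if $|f^{(r)}|\le L$ for $1\le r\le m$ and $|f^{(m)}(v)-f^{(m)}(v')|\le L|v-v'|^{\alpha-m}$. We take $L\ge1$. The letter $c$ denotes absolute constants, and $c_\alpha$ denotes constants that depend only on $\alpha$.

## 3 Problem Statement

The sequence $\mathcal M_1,\dots,\mathcal M_K$ is fixed in advance and unknown. The agent has a finite class $\Pi$ of at least two policies, and knows $K$ and $|\Pi|$.

**Assumption 1 (Smooth drift).** For every $h$, either $\nu_k(h)=0$ for all $k$, or both $\ln\nu_k(h)$ and $g_k(h)$ are $(\alpha,L)$-smooth functions of $k/K$.

If the log start densities, log transition densities and mean rewards are $(\alpha,L_0)$-smooth, this holds with $L=TL_0$.

**Assumption 2 (Coverage).** The agent knows an envelope $\bar\pi(h)\ge\max_{\pi\in\Pi}\pi(h)$ and an integer $C$ such that $\int\bar\pi\,\nu_k\,dh\le C$ for all $k$.

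If all trajectory importance ratios against some policy $\pi_0$ are at most $C$, one can take $\bar\pi=C\pi_0$. With a finite action set $\mathcal A$, the smallest envelope allows $C=\min\{|\mathcal A|^T,|\Pi|\}$. The envelope is evaluated only on observed trajectories. For deterministic policies, the smallest envelope equals one there. We write $\Gamma=C\ln(K|\Pi|)$.

**Assumption 3 (Oracle).** Given trajectories $h_e$ and real weights $\zeta_e$, an oracle returns a policy in $\arg\max_{\pi\in\Pi}\sum_e\zeta_e\,\pi(h_e)$. The agent can execute returned policies and compute their action probabilities.

With ordinary importance sampling, Prognosticator's least-squares forecast is an objective of this form. For $T=1$, this is the cost-sensitive classification oracle used for contextual bandits.

**Problem Statement.** Choose the policies $\pi_1,\dots,\pi_K$ online so as to minimize the expectation of the dynamic regret
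$$\mathrm{Reg}=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}J_k(\pi)-J_k(\pi_k)\Big).$$

## 4 Related Work

The closest guarantee is that of Chen et al. (2019), later recovered by the reduction of Wei and Luo (2021). For contextual bandits ($T=1$), they give an oracle-efficient algorithm that needs no knowledge of the drift. It has regret of order $K^{2/3}$ when the total variation is bounded. That assumption is weaker than differentiability, but the rate does not improve with further smoothness.

Faster rates are known for finitely many arms. Jia et al. (2023) obtained $K^{3/5}$ for two arms with $\alpha=2$. Suk (2024) obtained the exponent $(\alpha+1)/(2\alpha+1)$ adaptively for every $\alpha$. Applied to policy search, Suk's bound is polynomial in $|\Pi|$. Akhtar et al. (2026) study a continuum of arms with smooth gaps, where their upper bound stops improving at $\alpha=2$. Lee et al. (2023) analyze forecasting in RL by predicting the model.

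In stationary contextual bandits, Dudík et al. (2011) and Agarwal et al. (2014) achieved square-root regret with an oracle. Their algorithms use the observed contexts to measure how well each policy is covered. This does not carry over directly to $T>1$, because the states that an untried policy would reach have not been observed. We know of no published oracle-efficient square-root bound for arbitrary policy classes with $T>1$.

EXP4 (Auer et al., 2002) and methods for mediator feedback (Papini et al., 2019; Eldowa et al., 2024) also share data between policies, but they are not reductions to this oracle. Our $C$ is a trajectory version of the quantity introduced by McMahan and Streeter (2009).

We borrow several techniques:

- Ordering data sets to preserve independence is due to Auer (2002).
- The invariant that a policy's estimation error is at most a fraction of its suboptimality, plus a small term, comes from Agarwal et al. (2014).
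- Our buckets resemble an argument of Russo and Van Roy (2013). Building them from what past policies would have done follows Xu and Zeevi (2020).
- Random checks at several time scales come from Auer et al. (2019), Chen et al. (2019), and Wei and Luo (2021).

## 5 Optimizing for the Future with an Oracle

There are two obstacles.

1. *How can we extrapolate when the times at which a trajectory could be observed depend on the data?*
2. *How can the oracle find poorly covered policies when their uncovered trajectories have never been seen?*

This section resolves both on one window of episodes. Section 7 chooses the window.

### 5.1 Dividing the Data

Let
$$\ell=\lceil\log_2K\rceil,\qquad \iota=9\ln(K|\Pi|),\qquad b=\lceil14\ell^2\iota\rceil,\qquad W_I=4\ell bC\,4^I .$$
A *run of order* $I\ge1$, where $W_I\le K$, has $N=C2^I$ *rounds*. It maintains one *stream* $(i,j)$ for each stage $i\in\{1,\dots,I\}$ and level $j\in\{1,\dots,\ell\}$.

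In round $t$, stream $(i,j)$ selects a policy $\pi_{ijt}$. It plays that policy for $b_i$ *pilot* episodes and $b_i$ *evaluation* episodes, where $b_1=4b$ and $b_i=2^ib$ for $i\ge2$. A run therefore uses exactly $W_I$ episodes. We write $t_e$ for the round of episode $e$.

Let $\tilde\pi=\pi/\bar\pi\in[0,1]$, with $0/0=0$. A *marked trajectory* is a pair $z=(h,u)$, where $u$ has one coordinate $u_{ijt}\in[0,1]$ for each stream and round. Round $t$ of stream $(i,j)$ *hits* $z$ if $u_{ijt}<\tilde\pi_{ijt}(h)$.

After episode $e$, the agent draws $u$ uniformly, conditioned on a hit by that episode's stream and round, and stores $Z_e=(H_e,u)$. The law of $Z_e$ is then the restriction of
$$\mu_e(dz)=\bar\pi(h)\,\nu_e(h)\,dh\,du$$
to the set that is hit. For deterministic policies and the smallest envelope, a hit just means that the policy takes the actions in $h$.

A round subscript, as in $\mu_t$ or $J_t$, refers to the first episode of that round.

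### 5.2 Forecasting Future Performance

A set $B$ of rounds *predicts* round $t$ if there are weights $(w_s)_{s\in B}$ with
$$\sum_{s\in B}w_s^2\le1,\qquad \sum_{s\in B}w_s\,p(s)=p(t)\quad\text{for all polynomials }p\text{ of degree less than }\ell .$$
We use the weights of least norm. Supersets of a predicting set also predict, and the empty set predicts nothing.

For every $z$, stream $(i,j)$ has $m_j=2^{\ell-j}$ *buckets*, initially empty. When round $s$ of this stream hits $z$, it is placed in the first bucket at $z$ that does not predict $s$. If there is no such bucket, it is not placed. The buckets are functions of $z$ and the stream's past policies, and they are computed only at the stored points $Z_e$.

**Property 1 (Bucket size).** *No bucket holds more than $D=2\ell^3$ rounds. Hence the weights of a predicting bucket satisfy $\sum_s|w_s|\le\sqrt D$.*

*Proof.* See Appendix A.1.

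Fix a stage $i$ and a round $t$, and take the buckets as they stand before that round. We mostly suppress $i$ and $t$. Let $f_j(z)$ be the fraction of the level-$j$ buckets at $z$ that predict $t$, and define
$$r_0=1,\qquad r_j=r_{j-1}(1-f_j).$$
Level $j$ forecasts the share $r_{j-1}f_j$ of each trajectory and leaves the share $r_j$ to later levels.

If $s$ lies in a level-$j$ bucket at $z$ that predicts $t$, let $w_j(s,z)$ be its weight. Otherwise let $w_j(s,z)=0$. With sums over the evaluation episodes of stream $(i,j)$ before round $t$, define
$$\hat F_j(\pi)=\frac1{m_jb_i}\sum_e\tilde\pi(H_e)\,r_{j-1}(Z_e)\,w_j(t_e,Z_e)\,G_e,$$
$$\hat M_j(\pi)=\frac1{m_jb_i}\sum_e\tilde\pi(H_e)\,r_{j-1}(Z_e)\,w_j(t_e,Z_e).$$
The forecast of stage $i$ is $\hat J_i=\sum_j\hat F_j$. We set $\hat J_0=0$.

### 5.3 Estimating What the Forecast Misses

With $m_0=2^\ell$, let
$$x_j(\pi)=\frac1{m_j}\int\tilde\pi\,r_j\,d\mu_t,\qquad 0\le j\le\ell .$$
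This is the scaled probability mass of $\pi$ that levels $1,\dots,j$ leave uncovered. It involves trajectories that have never been seen. However, every policy has total mass one, so it suffices to estimate the covered mass.

The covered mass of earlier levels is estimated by the $\hat M_{j'}$. Level $j$ may not use $\hat M_j$ to select its own policies, because its regression weights would then depend on the data that they multiply. It uses its pilot episodes instead.

Let $v_j(s,z)=1$ if round $s$ was placed in a level-$j$ bucket at $z$ that predicted $t$ just after this placement but not before. Otherwise let $v_j(s,z)=0$. Then
$$\sum_{s<t}v_j(s,z)=m_jf_j(z),\tag{1}$$
and $v_j(s,\cdot)$ is determined before the episodes of round $s$ are drawn. With a sum over the pilot episodes of stream $(i,j)$ before round $t$, define
$$\hat P_j(\pi)=\frac1{m_jb_i}\sum_e\tilde\pi(H_e)\,r_{j-1}(Z_e)\,v_j(t_e,Z_e),\qquad \hat x_j=\frac1{m_j}\Big(1-\sum_{j'<j}\hat M_{j'}-\hat P_j\Big).$$

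### 5.4 Algorithm

> **Algorithm 1: A run of order $I$**
>
> For each round $t=1,\dots,N$ and each stream $(i,j)$:
>
> 1. From the data of earlier rounds, form $\hat J_{i-1}$ and the stage-$i$ estimate $\hat x_j$.
> 2. Call the oracle for $\pi_{ijt}\in\arg\max_{\pi\in\Pi}\ \hat J_{i-1}(\pi)+32\,\hat x_j(\pi)$.
> 3. Play $\pi_{ijt}$ for $b_i$ pilot episodes and $b_i$ evaluation episodes.

Up to an additive constant, the objective has the form $\sum_e\zeta_e\pi(H_e)$. Computing the weights takes $\mathrm{poly}(K)$ arithmetic operations and evaluations of past policies.

Let $\nu$ denote $\nu_e$ for the first episode of the run. The run is *regular* if, for every $h$, there are polynomials $p_h,q_h$ of degree less than $\ell$ such that each of its episodes $e$ satisfies
$$|\nu_e(h)-\nu(h)|\le\nu(h)/100,\tag{R1}$$
$$|\nu_e(h)-p_h(t_e)|\le2^{-I}\nu(h),\qquad|\nu_e(h)g_e(h)-q_h(t_e)|\le2^{-I}\nu(h).\tag{R2}$$

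**Theorem 1 (Regret of a run).** *There is an absolute constant $c_1\ge4$ with the following property. Under Assumptions 2 and 3, a regular run of order $I$, whether complete or cut short, has regret at most*
$$R_I=c_1\ell^4\,2^{-I}W_I$$
*with probability at least $1-K^{-3}$. Every run of order $I$ makes at most $\ell^2C2^I$ oracle calls.*

*Proof.* See Appendix A.

## 6 Understanding the Behavior of the Weights

Negative weights enter in two places. Those among the $w_j$ cancel the trend, as in Prognosticator. Those in $-\hat P_j$ penalize a policy for producing trajectories that are already covered, and take the place of an entropy regularizer.

The levels set the amount of exploration. Informally, consider a two-armed bandit whose worse arm has gap $\Delta$. Level $j$ offers a bonus of about $32/m_j$, so only levels with $m_j\lesssim1/\Delta$ try that arm. They stop when their buckets are full. The arm is thus sampled in inverse proportion to its gap.

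The stages supply the gaps. Each stage explores among the policies that the preceding stage rates highly, and produces a more accurate forecast. Early stages act poorly, but they use few episodes.

## 7 Mitigating Sensitivity to the Window

A long run has low regret per episode, but it may not be regular. Augur starts with the longest window and shortens it when shorter runs repeatedly do better.

Group the episodes into $K'=\lfloor K/(\ell+1)\rfloor$ *steps* of $\ell+1$ consecutive episodes. The positions within a step form *lanes* $0,\dots,\ell$. Leftover episodes use any policy in $\Pi$.

> **Algorithm 2: Augur**
>
> Start with the largest $P$ such that $W_P\le K'$, and proceed in phases. At the start of a phase, for each $I\in\{0,\dots,P\}$, cut the remaining steps into consecutive *slots of order $I$*, each of $W_I$ steps. The last slot may be shorter.
>
> 1. Lane 0 executes a fresh run of order $P$ on each slot of order $P$.
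> 2. For $1\le I\le P$, each slot of order $I$ is *audited* independently with probability $2^{I-P}$. In an audit, lane $I$ executes a fresh run of order $I$. Its *lead* is its total return in the slot so far, minus that of lane 0.
> 3. An audit is abandoned once its lead falls below $-2R_I$. It raises an *alarm* if it completes its slot with lead above $2R_I$.
> 4. Idle lanes repeat the policy that lane 0 used in the same step.
> 5. Once $a_P=\lceil12\ell K'/W_P\rceil$ alarms have been raised in the phase, decrease $P$ by one and start a new phase at the next step.
>
> If no order $P\ge1$ is available, play any policy in $\Pi$.

Augur does not use $\alpha$ or $L$.

**Theorem 2 (Adaptive regret).** *Under Assumptions 1–3, for every $\alpha>0$ and $L\ge1$, Augur satisfies*
$$\mathbb E[\mathrm{Reg}]\le c_\alpha\,L\,\ell^9\,\Gamma^{\frac\alpha{2\alpha+1}}K^{\frac{\alpha+1}{2\alpha+1}}.$$
*Its expected number of oracle calls obeys the same bound.*

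*Proof.* See Appendix B.

## 8 The Stationary Setting and Optimality

We next ask what Augur loses when there is no drift, and whether another method could do better when there is.

**Theorem 3 (Stationary regret).** *Under Assumptions 2 and 3, if all $\mathcal M_k$ are equal, then Augur's expected regret and expected number of oracle calls are at most $c\,\ell^9\sqrt{\Gamma K}$.*

**Theorem 4 (Lower bound).** *Let $\alpha>0$, and let $A\ge2$, $n\ge1$ and $K\ge An$ be integers. There are a class $\Pi$ of at most $(K+1)A^n$ deterministic policies and a family of MDP sequences with the following properties.*

- *Each sequence has $T=2$ and fixed transitions, and satisfies Assumptions 1 and 2 with $L=1$ and $C=2(A+1)$.*
- *Every agent, even one that has unlimited computation and may act outside $\Pi$, satisfies on some sequence*
$$\mathbb E[\mathrm{Reg}]\ge\frac{c_\alpha}{\ln K}\,(An)^{\frac\alpha{2\alpha+1}}K^{\frac{\alpha+1}{2\alpha+1}},\qquad c_\alpha>0 .$$
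- *If $\alpha\ge2$, then $J_k(\pi)$ is affine in $k$ for every sequence and every $\pi\in\Pi$.*

*Proof.* See Appendix B for Theorem 3 and Appendix C for Theorem 4.

In this family $\Gamma=O(An\ln K)$. So Theorem 2 is tight in $K$, $C$ and $\ln|\Pi|$ together, up to logarithms of $K$. For $\alpha\ge2$, a linear trend describes every performance curve in the family exactly, yet the smoothness of the environment still determines the rate.

## 9 Conclusion

Under exogenous, uniformly smooth drift and known coverage, maximizing a signed reweighting of past trajectories attains the minimax regret up to logarithms. It does so for every order of smoothness, without knowing that order.

Several questions remain open. Our pilot estimates use the fact that likelihoods change by only a small factor within a window, and we do not know whether an oracle-efficient method can do without this. We also have no guarantee for local optimization, or for drift that is caused by the agent's actions.

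## Appendix A. Proofs for a Single Run

### A.1 Bucket Size

*Proof of Property 1.* Let $\phi_s=(1,s,\dots,s^{\ell-1})^\top$ and $V=\sum_{s\in B}\phi_s\phi_s^\top$. When $|B|=\ell$, $\det V$ is the square of a nonzero integer Vandermonde determinant, so $\det V\ge1$.

From then on, the least squared norm of weights that reproduce $\phi_s$ is $\phi_s^\top V^{-1}\phi_s$. A round is added only if this exceeds one. Adding it multiplies $\det V$ by $1+\phi_s^\top V^{-1}\phi_s>2$.

Hadamard's inequality gives $\det V\le\prod_{r=0}^{\ell-1}N^{2r+1}=N^{\ell^2}$. Hence $|B|\le\ell+\ell^2\log_2N\le D$. The bound on the weights follows from Cauchy–Schwarz. ∎

### A.2 Accuracy of the Estimates

For a given stage $i$ and round $t$, let
$$X(\pi)=\max_{0\le j\le\ell}x_j(\pi),\qquad\varepsilon_i=2^{-i}+(1+\sqrt D)2^{-I}.$$

**Lemma 1.** *In a regular run, with probability at least $1-K^{-3}$, for all $i$, $t$, $j\ge1$ and $\pi\in\Pi$,*
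$$|\hat x_j(\pi)-x_j(\pi)|\le X(\pi)/4+\varepsilon_i,\qquad|\hat J_i(\pi)-J_t(\pi)|\le2X(\pi)+\varepsilon_i .$$

*Proof.* Order the streams lexicographically. A stream's policies depend only on the data of earlier streams and on its own earlier pilot episodes. Because the MDPs are fixed in advance, we obtain the same joint law by generating the streams one at a time. Within a stream, we first generate all its policies and pilot episodes, round by round, and then generate its evaluation episodes.

Fix $i,j,t,\pi$, and condition on all earlier streams in their entirety. This fixes $r_{j-1}$ and $x_{j-1}(\pi)$. By (R1), $0.97\mu_t\le\mu_e\le1.03\mu_t$ for every episode $e$. Also, since $m_{j-1}=2m_j$,
$$\frac1{m_j}\int\tilde\pi\,r_{j-1}\,d\mu_t=2x_{j-1}(\pi).\tag{2}$$

*Fluctuations.* Every summand of $\hat P_j$, $\hat M_j$ and $\hat F_j$, including the prefactor, has absolute value at most $1/b_i$.

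In $\hat P_j$, the function applied to $Z_e$ is determined before $Z_e$ is drawn. By (1) and (2), the conditional second moments sum to at most $3x_{j-1}(\pi)/b_i$.

For $\hat M_j$ and $\hat F_j$, condition also on the stream's policies and pilot episodes. The summands are then independent. Since $\sum_sw_j(s,z)^2\le m_j$, their second moments obey the same bound.

We use the inequality of Freedman (1975). If martingale differences are bounded by $a$ and their conditional variances sum to at most $V$, then their sum has absolute value at most $\sqrt{2V\iota}+2a\iota/3$, except with probability $2e^{-\iota}$. Each of the three estimates therefore differs from the sum of its conditional means by at most
$$\sqrt{\frac{6x_{j-1}(\pi)\iota}{b_i}}+\frac{4\iota}{3b_i}\le\frac{x_{j-1}(\pi)}{8\ell}+\frac{14\ell\iota}{b_i}\le\frac{X(\pi)/8+2^{-i}}{\ell}.\tag{3}$$
The total failure probability is at most $6\ell^2K|\Pi|e^{-\iota}\le K^{-3}$.

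*Means.* Both $v_j(s,\cdot)$ and $w_j(s,\cdot)$ vanish outside the set hit by round $s$. So each conditional mean is an integral against the full measure $\mu_e$.

By (1), the conditional means of $\hat P_j$ sum to $\int\tilde\pi r_{j-1}f_j\,d\mu_t$, with error at most $0.03\int\tilde\pi r_{j-1}\,d\mu_t$. After division by $m_j$, this error is at most $0.06X(\pi)$ by (2).

By (R2) and Property 1, a predicting bucket turns the batch averages of $\nu_e(h)$ into $\nu_t(h)$, with error at most $(1+\sqrt D)2^{-I}\nu(h)$. The same holds for $\nu_eg_e$. Hence the means of $\hat M_j$ and $\hat F_j$ are
$$\int\tilde\pi r_{j-1}f_j\,d\mu_t\qquad\text{and}\qquad\int\tilde\pi r_{j-1}f_j\,g_t\,d\mu_t,$$
each with error at most $(1+\sqrt D)2^{-I}\int\pi\nu\,r_{j-1}f_j\,dh\,du$. We have $\sum_{j'\le j}r_{j'-1}f_{j'}=1-r_j$ and $\int\pi\nu\,dh=1$. So these errors sum over the levels to at most $(1+\sqrt D)2^{-I}$.

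*Combining the errors.* Since $\int\tilde\pi\,d\mu_t=1$, the error of $\hat x_j$ is at most $X/8+0.06X+\varepsilon_i$. The error of $\hat J_i$ is at most $X/8+\varepsilon_i$ plus the omitted part $\int\tilde\pi r_\ell g_t\,d\mu_t$. Since $m_\ell=1$, that part is at most $x_\ell\le X$. ∎

### A.3 The Maximizers Cover All Good Policies

Assume the event of Lemma 1, and fix $i$ and $t$. Write $\pi_j=\pi_{ijt}$ and
$$\hat\Delta(\pi)=\max_{\pi'\in\Pi}\hat J_{i-1}(\pi')-\hat J_{i-1}(\pi),\qquad\kappa_i=2^{-\ell}+\max_{j\ge1}x_j(\pi_j)+2\varepsilon_i .$$

**Lemma 2.** *For all $\pi\in\Pi$ and $j\ge1$, we have $X(\pi)\le\hat\Delta(\pi)/24+2\kappa_i$ and $\hat\Delta(\pi_j)\le96\kappa_i$.*

*Proof.* Let $Y=\max_\pi[24X(\pi)-\hat\Delta(\pi)]$. By the choice of $\pi_j$ and Lemma 1, every $\pi$ satisfies
$$32x_j(\pi)-8X(\pi)-\hat\Delta(\pi)\le32\kappa_i+8X(\pi_j)-\hat\Delta(\pi_j)\le32\kappa_i+\frac Y3-\frac23\hat\Delta(\pi_j).\tag{4}$$

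Take $\pi$ attaining $Y$, and $j$ attaining $X(\pi)$. If $j=0$, then $Y\le24\cdot2^{-\ell}$. Otherwise (4) gives $Y\le32\kappa_i+Y/3$. In both cases $Y\le48\kappa_i$, which is the first claim.

Now apply (4) to a policy with $\hat\Delta(\pi)=0$. It has $X(\pi)\le2\kappa_i$, so $-16\kappa_i\le48\kappa_i-\frac23\hat\Delta(\pi_j)$. This is the second claim. ∎

Let $\Delta(\pi)=\max_{\pi'\in\Pi}J_t(\pi')-J_t(\pi)$. Define $\eta_0=1$ and $\eta_i=\eta_{i-1}/4+5\kappa_i$.

**Lemma 3.** *For all $i\ge0$ and $\pi\in\Pi$, we have $|\hat J_i(\pi)-J_t(\pi)|\le\Delta(\pi)/2+\eta_i$. For $i\ge1$, we have $\Delta(\pi_{ijt})\le192\kappa_i+4\eta_{i-1}$.*

*Proof.* The first claim holds for $i=0$. Suppose it holds for $i-1$. Then $\max\hat J_{i-1}$ is within $\eta_{i-1}$ of $\max J_t$, and so
$$\Delta/2-2\eta_{i-1}\le\hat\Delta\le3\Delta/2+2\eta_{i-1}.$$
The left inequality and Lemma 2 give the second claim. The right inequality and Lemmas 1 and 2 give
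$$|\hat J_i-J_t|\le\hat\Delta/12+4\kappa_i+\varepsilon_i\le\Delta/8+\eta_{i-1}/6+5\kappa_i,$$
which completes the induction. ∎

### A.4 Proof of Theorem 1

We restore the round index. Given the policies, $r_{j,t}(z)$ does not depend on the coordinate $u_{ijt}$. Therefore
$$m_j\,x_{j,t}(\pi_{ijt})=\int\mathbf 1\{\text{round }t\text{ of stream }(i,j)\text{ hits }z\}\,r_{j,t}(z)\,\mu_t(dz).$$
Where the integrand is positive, some bucket at $z$ fails to predict $t$, so $t$ is placed in a bucket. By Property 1, this happens at most $m_jD$ times for each $z$. Then (R1) and Assumption 2 give $\sum_tx_{j,t}(\pi_{ijt})\le2CD$.

It follows that $\sum_t\kappa_{i,t}\le3\ell CD+2N\varepsilon_i$. Using $N=C2^I$ and $I\le\ell$,
$$\sum_t\sum_{i=1}^I2^i\kappa_{i,t}\le6\ell DN+2NI+4(1+\sqrt D)N\le c\,\ell^4N.\tag{5}$$

By (R2), the regret of an episode in round $t$ exceeds the gap $\Delta$ of its policy by at most $4\cdot2^{-I}$. The recursion for $\eta_i$ gives
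$$\sum_{i=1}^I2^i\eta_{i-1}\le4+20\sum_{i=1}^I2^i\kappa_i .$$
Stage $i$ uses at most $4\ell b2^i$ episodes per round, and $\kappa_i\ge2^{1-i}$. So by Lemma 3, round $t$ has regret at most $c\,\ell b\sum_i2^i\kappa_{i,t}$.

Summing with (5) and using $4\ell bN=2^{-I}W_I$ proves the regret bound. Each round's estimates use only completed rounds, so the argument also covers a run that is cut short. The number of oracle calls is at most $NI\ell\le\ell^2C2^I$. ∎

## Appendix B. Proofs for the Adaptive Algorithm

Call an order $I^*\ge1$ *valid* if three conditions hold:

- $W_{I^*}\le K'$.
- Every run of order at most $I^*$ on consecutive steps of a lane is regular.
- $|J_k(\pi)-J_{k'}(\pi)|\le2^{-I^*}$ for all $\pi\in\Pi$ and all episodes $k,k'$ in the same step.

### B.1 Competing with a Valid Order

**Lemma 4.** *If $I^*$ is valid, then Augur's expected regret and expected number of oracle calls are at most $c\,\ell^7K2^{-I^*}$.*

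*Proof.* Fix a phase of order $P\ge I^*$ and condition on its past. For the analysis, let it continue to step $K'$ regardless of alarms. The actual phase is an initial segment of this continuation.

Let $\mathrm{Reg}(S)$ be the regret of lane 0 on slot $S$. These quantities are independent of the coins that select the audits. Call a slot of order $I\le I^*$ *bad* if $\mathrm{Reg}(S)>4R_I$. Note that $R_I=2^IR_0$, and that slots of order 0 are never bad because $W_0\le R_0$.

Except with probability $O(K^{-2})$, the following hold.

1. Every run of order $I\le I^*$ has regret at most $R_I$. This is Theorem 1 with a union bound.
2. Throughout every audit of order $I$, the lead is within $R_I/4$ of the corresponding sum of performance differences. This is the Azuma–Hoeffding inequality, since $R_I\ge4\sqrt{\iota W_I}$.
3. For each $1\le I\le I^*$, if there are at least $8a_P2^{P-I}$ bad slots of order $I$, then at least $a_P$ of the first that many are audited. This is a Chernoff bound, conditionally on lane 0.

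Consider an audit of order $I\le I^*$. By item 2 and validity, its lead is always within $R_I/2$ of the regret of lane 0 minus the regret of the audit, both counted from the start of the slot. The audit's regret lies in $[0,R_I]$. So the audit is never abandoned, it raises an alarm if its slot is bad, and it raises an alarm only if $\mathrm{Reg}(S)>R_I$.

*A phase of order $I^*$ does not end.* If $P=I^*$, lane 0 has total regret at most $2(K'/W_P)R_P$. So at most $2(K'/W_P)2^{P-I}$ slots of order $I$ have $\mathrm{Reg}(S)>R_I$. Over all orders, the expected number of these slots that are audited is at most $2\ell K'/W_P\le a_P/6$. By a Chernoff bound, their number reaches $a_P$ with probability at most $2^{-a_P}\le K^{-12}$.

*Regret of lane 0.* Start from the slots of order $I^*$, and repeatedly split each bad slot into its at most four children. This partitions the steps into slots that are not bad. The unsplit slots of order $I^*$ contribute at most $8(K'/W_{I^*})R_{I^*}$. The unsplit children of a bad slot of order $I$ contribute at most $16R_{I-1}=8R_I$.

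By item 3, fewer than $8a_P2^{P-I}$ bad slots of order $I$ finish before the last step of the actual phase. At most one more contains that step. So the regret of lane 0 in the actual phase is at most
$$8\frac{K'}{W_{I^*}}R_{I^*}+\sum_{I=1}^{I^*}64\,a_P2^{P-I}R_I\le c\,\ell^6K'2^{-I^*}.$$

*Other lanes.* Drift within a step adds at most $2\cdot2^{-I^*}$ per step to a lane's regret, relative to lane 0. By the abandonment rule and item 2, an audit of any order $I\le P$ adds at most $4R_I$ more. The expected number of audits of order $I$ is at most $2(K'/W_I)2^{I-P}$. Their expected cost is therefore at most $8c_1\ell^4K'2^{-P}$.

Summing over $\ell+1$ lanes and at most $\ell$ phases gives the regret bound. The failure events and leftover episodes contribute $O(\ell)$.

*Oracle calls.* A run of order $I$ makes at most $\ell^2C2^I\le2^{-I}W_I$ calls. So each lane makes at most $2K'2^{-P}$ calls per phase in expectation. On the failure events there are at most $K$ calls. ∎

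### B.2 Proofs of Theorems 2 and 3

A run of order $I$ spans an interval of normalized time of length at most $\delta_I=(\ell+1)W_I/K=4^I\delta_0$. We have $\delta_0\le c\,\ell^4\Gamma/K$.

*Proof of Theorem 2.* We may assume $\lceil\alpha\rceil\le\ell$, since otherwise $K\le c_\alpha$. We claim that, for a sufficiently large constant $c'_\alpha$, an order $I\ge1$ is valid whenever
$$c'_\alpha L^{\lceil\alpha\rceil}\delta_I^\alpha\le2^{-I}.\tag{6}$$
Condition (6) passes to all smaller orders. It implies $\delta_I\le1$, and hence $W_I\le K'$. It also makes $L\delta_I^{\min(\alpha,1)}$ as small as we wish, which gives (R1).

Fix $h$ with $\nu(h)>0$. On the interval of the run, consider $\nu_e(h)/\nu(h)$ and $\nu_e(h)g_e(h)/\nu(h)$ as functions of normalized time. Both are bounded by 2. By the chain and product rules, their derivatives of order $\lceil\alpha\rceil-1$ have Hölder constant at most $c_\alpha L^{\lceil\alpha\rceil}$. So they are within $c_\alpha L^{\lceil\alpha\rceil}\delta_I^\alpha$ of their Taylor polynomials, which have degree less than $\ell$.

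For $\alpha\le1$, these polynomials are constants, and (R2) follows. For $\alpha>1$, both functions are $cL$-Lipschitz. Replacing the time of an episode by the starting time of its round, which is affine in $t$, changes them by at most $cL\delta_I/N\le2^{-I-1}$. Again (R2) follows.

Finally, within one step, every performance changes by at most $cL(\delta_I/W_I)^{\min(\alpha,1)}\le2^{-I}$. This proves the claim.

Let $I^*$ be the largest order satisfying (6), or 0 if there is none. Since (6) fails at $I^*+1$ and $\lceil\alpha\rceil\le2\alpha+1$,
$$2^{-I^*}\le c_\alpha L\,\delta_0^{\alpha/(2\alpha+1)}\le c_\alpha L\,\ell^2(\Gamma/K)^{\alpha/(2\alpha+1)}.$$
If $I^*\ge1$, apply Lemma 4. If $I^*=0$, use the trivial bound $K$. ∎

*Proof of Theorem 3.* Every order $I\ge1$ with $W_I\le K'$ is valid. Let $I^*$ be the largest, or 0 if there is none. Then $\delta_{I^*+1}>1$, so $2^{-I^*}\le2\sqrt{\delta_0}$. Conclude as above. ∎

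## Appendix C. Proof of the Lower Bound

Notation in this appendix is local. The idea is that each policy's performance contains a constant hidden term. Learning that term is cheap only near the time at which the policy is best.

We measure rewards by their two-step sum, which is twice the return. Let
$$B=\big\lceil(K/(An))^{1/(2\alpha+1)}\big\rceil,\qquad\sigma=c_0B^{-\alpha},$$
where $c_0>0$ is a sufficiently small constant depending on $\alpha$. In episode $k$, write $u=k/K$ and $y=Bu$. We first take $\alpha\ge2$, so that $\sigma B^2\le2^{-12}$.

### C.1 Construction

Fix an even, infinitely differentiable function $\psi$ that is nonincreasing in $|y|$, equals 1 for $|y|\le1/4$, and equals 0 for $|y|\ge1/2$. Let $Q=\lceil\log_2(4B)\rceil$, $\chi_0=\psi$, and
$$\chi_q(y)=\psi(y/2^q)-\psi(y/2^{q-1}),\qquad 1\le q\le Q.$$
Then $0\le\chi_q\le1$, and $\sum_q\chi_q=1$ on $[-B,B]$. For $q\ge1$, $\chi_q(y)>0$ requires $2^q/8<|y|<2^q/2$.

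The sequences are indexed by keys $\theta_{j,i}\in\mathbb Z_A$, for $0\le j\le B$ and $1\le i\le n$. We draw the keys independently and uniformly. The actions are *pass* and the elements of $\mathbb Z_A$, which we call *probes*.

*First decision.* The state contains a uniform scale $q\in\{0,\dots,Q\}$, a uniform residue $\rho$ modulo $2^q$, a uniform type $i\in\{1,\dots,n\}$, and independent uniform offsets $o_0,\dots,o_B\in\mathbb Z_A$. Rewards are Bernoulli. Passing has mean $1/2$, and probe $a$ has mean
$$\frac12+\sum_{j\equiv\rho\ (\mathrm{mod}\ 2^q)}\sigma2^q\chi_q(y-j)\Big(\mathbf 1\{a-o_j=\theta_{j,i}\}-\frac1A\Big).\tag{7}$$
At most one term is nonzero. If it has index $j$, we say that the probe *concerns* $(j,i)$, with guess $a-o_j$ and amplitude $\delta=\sigma2^q\chi_q(y-j)\le1/4$.

*Second decision.* Cut $[-1,2]$ into cells. After a pass, cut at all points $j/B$. After a probe, cut only at those with $j\equiv\rho \pmod{2^q}$. The second state is the cell containing a uniform point of $[-1,2]$.

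Passing has mean reward $1/2$. Any other action *accepts* the cell and has mean reward $1/2+(u-\text{midpoint})/4$. Accepting exactly the cells to the left of a cell boundary $v$ gives expected reward
$$\frac12+\frac{(u+1)^2-(u-v)^2}{24}.\tag{8}$$
The best rule has this form, with $v$ the boundary nearest to $u$.

*Policies.* For $0\le j\le B$ and $\vartheta\in\mathbb Z_A^n$, the policy $\pi_{j,\vartheta}$ probes with $a=\vartheta_i+o_j$ if $j\equiv\rho \pmod{2^q}$, and passes otherwise. It then accepts, using action 0, the cells to the left of $j/B$. This point is a boundary in either case. There are at most $(K+1)A^n$ policies and $2(A+1)$ action sequences, which gives the stated $C$.

The offsets make the terms of (7) with index other than $j$ average to zero. So the expected first reward of $\pi_{j,\vartheta}$ is
$$\frac12+\frac\sigma{Q+1}\Big(\frac{|\{i:\vartheta_i=\theta_{j,i}\}|}n-\frac1A\Big),$$
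which is constant in time. Since (8) is affine in $u$, every performance curve is affine.

*Smoothness.* The transitions are fixed. For $r\ge1$, the $r$-th derivative of (7) in $u$ is at most $c_r\sigma B^r$ in absolute value. Interpolating between the orders $\lceil\alpha\rceil-1$ and $\lceil\alpha\rceil$ bounds the Hölder constant by $c_\alpha\sigma B^\alpha=c_\alpha c_0$. The second mean reward is affine with slope at most $1/4$. So Assumption 1 holds with $L=1$ when $c_0$ is small.

### C.2 The Cost of Probing

Compare the agent with $\pi_{j,\theta_j}$, where $j$ is the integer nearest to $y$. This policy gains at least $\sigma/(2(Q+1))$ over $1/2$ at the first decision. No behavior beats it at the second decision.

Call a probe that concerns some pair *cheap* if $q\le2$, and *costly* if $q\ge3$. After a costly probe, every cell boundary is farther than $2^q/(8B)$ from $u$. By (8), the agent then loses at least
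$$\frac{4^q/64-1/4}{24B^2}\ge\frac{4^q}{2048B^2}\ge2\sigma4^q$$
at the second decision. It gains at most $\delta\le\sigma4^q$ at the first. Its net loss is thus at least $\sigma4^q\ge\delta^2/\sigma$.

For a pair $p=(j,i)$, let $S_p$ be the sum of $\delta^2$ over its costly probes. Let $Y_p$ be the sum of $\delta(\mathbf 1\{\text{guess}=\theta_p\}-1/A)$ over its cheap probes. Averaging over the keys,
$$2\,\mathbb E[\mathrm{Reg}]\ge\frac{K\sigma}{2(Q+1)}+\sum_p\Big(\frac{\mathbb E S_p}\sigma-\mathbb EY_p\Big).\tag{9}$$

Let $w_p$ be the total amplitude of the cheap probes of $p$ that the first states offer, whether or not they are taken. It is a sum of independent terms in $[0,4\sigma]$. Since $\chi_0+\chi_1+\chi_2$ is at most one and vanishes outside $(-2,2)$,
$$\mathbb Ew_p\le\frac{\sigma(4K/B+1)}n,\qquad\sum_p\mathbb Ew_p\le\frac{4K\sigma}{Q+1}.\tag{10}$$

**Lemma 5.** $\mathbb EY_p\le\mathbb Ew_p/16+\mathbb ES_p/\sigma$.

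*Proof.* Let $\tau=2^{-14}$ and $\bar w=\tau A/\sigma$. We have $\sigma^2K/(Bn)\le c_0^2A$. So for small $c_0$, (10) gives $\mathbb Ew_p+4\sigma\le\bar w/32$. Therefore
$$\mathbb E[Y_p\mathbf 1\{w_p>\bar w\}]\le\frac{\mathbb Ew_p^2}{\bar w}\le\frac{\mathbb Ew_p\,(\mathbb Ew_p+4\sigma)}{\bar w}\le\frac{\mathbb Ew_p}{32}.$$

Now condition on all first states and all other keys, and suppose $w_p\le\bar w$. Stop the history just before the reward of the first costly probe that would take $S_p$ above $\tau A$. In the stopped history, the squared amplitudes of the completed probes of $p$ sum to at most $\tau A+4\sigma\bar w=5\tau A$.

Let $\mathbb P_a$ be the law of the stopped history when $\theta_p=a$. Let $\mathbb P_*$ be its law when all probes of $p$ have mean $1/2$. For $|x|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$. The average over $a$ of $(\mathbf 1\{\text{guess}=a\}-1/A)^2$ is at most $1/A$. The chain rule and Pinsker's inequality give
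$$\frac1A\sum_a\mathrm{KL}(\mathbb P_*\|\mathbb P_a)\le20\tau,\qquad\frac1A\sum_a\mathrm{TV}(\mathbb P_*,\mathbb P_a)\le\sqrt{10\tau}\le\frac1{32}.$$

Let $Y^a$ be the stopped version of $Y_p$, computed with key $a$. Its range has length at most $w_p$, and $\sum_aY^a=0$ on every history. Hence $\frac1A\sum_a\mathbb E_aY^a\le w_p/32$.

Removing the stopping adds at most $\bar w\,\mathbf 1\{S_p>\tau A\}\le S_p/\sigma$. Taking expectations and adding the two cases proves the lemma. ∎

### C.3 Completing the Proof of Theorem 4

For $\alpha\ge2$, (9), (10) and Lemma 5 give
$$\mathbb E[\mathrm{Reg}]\ge\frac{K\sigma}{8(Q+1)}.$$

For $\alpha<2$, use the same construction with $Q=0$ and with all second rewards of mean $1/2$. The derivative bounds for (7) now also hold for $r=0$, after subtracting $1/2$, so Assumption 1 holds as before. There are no costly probes. The first bound in (10) and Lemma 5 are unchanged.

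In this case the comparison policies gain at least $\frac12\sum_p\mathbb Ew_p$ in total, where
$$\sum_p\mathbb Ew_p=\sigma\sum_k\sum_j\psi(Bk/K-j)\ge\sigma K/3 .$$
The inequality holds because the numbers $Bk/K$ modulo one are equidistributed on a finite subgroup of the circle. At least a third of any such subgroup lies within $1/4$ of zero. Lemma 5 now gives $2\,\mathbb E[\mathrm{Reg}]\ge\frac7{48}\sigma K$.

In both cases $Q+1\le c\ln K$ and $B\le2(K/(An))^{1/(2\alpha+1)}$. The claimed bound therefore holds on average over the keys, and so it holds for some choice of keys. ∎
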